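# Compressive Sensing of Sparse Tensors of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modewise compressive sensing measures an $s$-sparse tensor of order $d$ by applying a small matrix to each mode. The known restricted isometry guarantees lose a factor in every mode, and so deteriorate exponentially in $d$. In this paper, we show that this loss disappears when the columns are normalized, and we determine what replaces it. If the factors have restricted isometry constant $\delta$ and coherence $\mu$, their Kronecker product has restricted isometry constant at most $\delta+4\mu\sqrt s+\mu^2s$, for every $d$. This is sharp within a factor $9$ for the high Kronecker powers of every matrix. In particular, one Bernoulli matrix with $O(s\log N)$ rows serves all orders at once. Without a coherence assumption, the worst-case noise amplification is of order $\sqrt s$ for fixed $\delta\le1/2$, and of order $s^{\frac12\log_2(1/(1-\delta))}$ for larger $\delta$. For small $\delta$, we give a reconstruction procedure of polynomial size that attains the optimal rate $\sqrt s$ for every $d$.

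## I. Introduction

Compressive sensing (CS) recovers a sparse vector from few linear measurements. Its robustness to noise is usually derived from the restricted isometry property (RIP), under which $\ell_1$-minimization has an error proportional to the noise level [1], [2].

For multidimensional data, it is convenient to apply one matrix $U_j$ to each of the $d$ modes. The measurement operator is then $A=U_1\otimes\cdots\otimes U_d$. Kronecker compressive sensing (KCS) [3] decodes with $A$ itself. The generalized tensor compressive sensing (GTCS) of Friedland, Li and Schonfeld [4] decodes one mode at a time. They proved that the null space property of order $s$ for each $U_j$ guarantees exact recovery of all $s$-sparse tensors. This hypothesis does not involve $d$.

The situation changes in the presence of noise. The analysis of serial recovery in [4], [5] loses a factor $C_2\ge4$ in each mode. For the restricted isometry constants, the known bounds are
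$$\max_j\delta_s(U_j)\ \le\ \delta_s(A)\ \le\ \prod_{j=1}^d\bigl(1+\delta_s(U_j)\bigr)-1. \tag{1}$$
The lower bound is due to Jokar and Mehrmann [6], and the upper bound to Duarte and Baraniuk [3]. The hierarchical version in [7] has the same product form. The upper bound is useful only when $\delta_s(U_j)$ is of order $1/d$, which for random matrices costs a factor $d^2$ in the number of rows of every mode. There is also an order-independent bound $\delta_s(A)\le(s-1)\mu$, because the coherence $\mu$ of $A$ is the largest coherence of its factors [6]. However, that bound requires about $s^2$ rows per mode.

We therefore ask: *must the noise sensitivity of modewise compressive sensing grow with the order of the tensor?* We assume that all columns have unit norm. Without this normalization, a single column of $A$ can be exponentially short. The answer is no, and it has three parts.

1. The RIP passes to Kronecker products of any length provided the coherence is a small multiple of $s^{-1/2}$, and a condition of this order is necessary (Theorems III.2 and IV.1). Random matrices satisfy it, so the factor $d^2$ is not needed.
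2. For larger coherence the RIP of $A$ can fail, but the noise amplification remains bounded independently of $d$. We determine its sharp order (Theorems III.4 and III.5, and Section IV).
3. For factors with small restricted isometry constants, the optimal worst-case rate is attained by solving $d+1$ convex programs (Theorem III.6).

Several ideas below have precedents. Khanna and Murthy [8] used the multiplication of off-diagonal Gram entries to study Khatri–Rao products. Subgraphs of the binary cube on $s$ vertices are known to have spectral radius $O(\sqrt s)$ [9]. This is false for larger alphabets, and Lemma III.1 supplies a substitute. Our lift imitates the erasure channel of population recovery [10], where a transition at erasure probability $1/2$ is known [11]. Dimension-free $\ell_1$ lower bounds for the noise operator on sparse functions of the cube appear in [12], [13]. Those results concern particular stochastic matrices, rather than arbitrary sensing matrices in the Euclidean norm. Our decoder uses simultaneous greedy selection [14] and soft thresholding [15] as components.

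Section II fixes the notation and states the results we cite. Section III proves the upper bounds. Section IV gives matching examples, and Section V concludes.

## II. Background

Calligraphic capitals denote tensors, and $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ is the operator norm. Throughout, $s\ge2$, $N_j\ge2$, and **each $U_j\in\mathbb R^{m_j\times N_j}$ has unit columns** $u_{j,a}$. We drop the index $j$ when the mode is clear.

### A. Multilinear algebra

**Modewise measurement.** For $\mathcal X=[x_a]$, indexed by $a\in[N_1]\times\cdots\times[N_d]$, put
$$A\mathcal X=\mathcal X\times_1U_1\cdots\times_dU_d=\sum_a x_a\,u_{1,a_1}\otimes\cdots\otimes u_{d,a_d}.$$
The mode-$j$ unfolding of a tensor is the matrix whose rows are indexed by its $j$th index.

**Fibers and distance.** The distance between two multi-indices is the number of coordinates in which they differ. A fiber is a set of multi-indices obtained by fixing all coordinates but one. Two multi-indices at distance $1$ are called adjacent. They lie on a unique common fiber, which contains all their common neighbors. Two multi-indices at distance $2$ have exactly two common neighbors.

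**Lift.** Choose sets $V_j\subseteq[N_j]$, and let $G_j$ be the Gram matrix of the corresponding columns. Suppose that $H_j=2G_j-I$ is positive semidefinite. Then $H_j$ is the Gram matrix of unit vectors $h_{j,a}$, which span a Euclidean space $\mathbb H_j$. Define
$$L_j:\mathbb R^{V_j}\to\mathbb R^{V_j}\oplus\mathbb H_j,\qquad L_je_a=e_a\oplus h_{j,a},\qquad L=L_1\otimes\cdots\otimes L_d .$$

Label the line $\mathbb Re_a$ by $a$, and label the whole of $\mathbb H_j$ by $*$. The target of $L$ then splits orthogonally into *cells*, labelled by $c\in\prod_j(V_j\cup\{*\})$. The *type* of $c$ is $R=\{j:c_j\ne*\}$. The component of $L\mathcal X$ in that cell is
$$L\mathcal X(c)=\sum_{a:\ a_j=c_j\ (j\in R)}x_a\bigotimes_{j\notin R}h_{j,a_j}.$$
Hence the lift of an $s$-sparse tensor has at most $s$ nonzero cells of each type.

For any matrices $M_j$ indexed by $V_j$, expanding the Kronecker product gives
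$$\Big\langle\mathcal X,\bigotimes_j\frac{M_j+H_j}2\,\mathcal X\Big\rangle=2^{-d}\sum_{R\subseteq[d]}\ \sum_{c,c'\text{ of type }R}\Big(\prod_{j\in R}M_j(c_j,c_j')\Big)\langle L\mathcal X(c),L\mathcal X(c')\rangle. \tag{2}$$
For $\mathcal F$ in the target of $L$, write
$$\|\mathcal F\|_{(1)}=2^{-d}\sum_c\|\mathcal F(c)\|,\qquad \|\mathcal F\|_{(2)}^2=2^{-d}\sum_c\|\mathcal F(c)\|^2 .$$
Taking $M_j=I$ in (2) shows that every $\mathcal X$ supported on $\prod_jV_j$ satisfies
$$\|L\mathcal X\|_{(2)}=\|A\mathcal X\|. \tag{3}$$

### B. Compressive sensing

Let $\delta_s(U)$ be the least $\delta$ such that $\bigl|\|Ux\|^2-\|x\|^2\bigr|\le\delta\|x\|^2$ for all $s$-sparse $x$. Values above $1$ are allowed. Let $\lambda_s(U)$ be the minimum of $\|Ux\|^2$ over $s$-sparse unit vectors. The coherence is $\mu(U)=\max_{a\ne b}|\langle u_a,u_b\rangle|$, and it satisfies $\mu(U)\le\delta_s(U)$.

The *noise amplification* of $A$ is
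$$\mathrm{Amp}_s(A)=\inf_\Delta\ \sup_{\mathcal X\ s\text{-sparse},\ \|\mathcal E\|\le1}\|\Delta(A\mathcal X+\mathcal E)-\mathcal X\|,$$
where the infimum is over all decoders. It satisfies
$$\lambda_{2s}(A)^{-1/2}\le\mathrm{Amp}_s(A)\le2\lambda_{2s}(A)^{-1/2}. \tag{4}$$
For the upper bound, return any $s$-sparse tensor consistent with the data. For the lower bound, write a minimizer for $\lambda_{2s}$ as a difference $\mathcal X-\mathcal X'$ of $s$-sparse tensors, scaled so that $\|A(\mathcal X-\mathcal X')\|=2$. The midpoint of $A\mathcal X$ and $A\mathcal X'$ is consistent with both.

We use two published results.

**Fact 1** ([2] for one column, [16] in general). Let $\delta=\delta_{2s}(U)<\sqrt2-1$, let $Z$ have at most $s$ nonzero rows, and let $\|Y-UZ\|\le\varepsilon$. If $\hat Z$ minimizes the sum of the Euclidean norms of its rows subject to $\|Y-U\hat Z\|\le\varepsilon$, then
$$\|\hat Z-Z\|\le C_2\varepsilon,\qquad C_2=\frac{4\sqrt{1+\delta}}{1-(1+\sqrt2)\delta}.$$

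**Fact 2** ([17, Theorem 9.2]). Let $U\in\mathbb R^{m\times N}$ have independent entries uniform on $\{\pm m^{-1/2}\}$. There is an absolute constant $C$ such that, for $\delta,p\in(0,1)$, the condition $m\ge C\delta^{-2}(s\ln(eN/s)+\ln(2/p))$ implies $\delta_s(U)\le\delta$ with probability at least $1-p$.

## III. Stability independent of the order

### A. Restricted isometry of Kronecker products

The product bound in (1) charges each nonzero entry once for every mode. We charge it only on its most populated fiber, and control the remaining interactions by coherence.

**Lemma III.1.** *Let $E_1,\dots,E_d$ be symmetric matrices with zero diagonal and entries of modulus at most $\mu\le1$. Assume that their principal submatrices of size at most $s$ have operator norm at most $\delta$. Then each principal submatrix of $\bigotimes_j(I+E_j)-I$ of size at most $s$ has operator norm at most $\delta+4\mu\sqrt s+\mu^2s$.*

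*Proof.* Let $S$ be the index set of the submatrix. For each $a\in S$, choose a fiber through $a$ that contains the largest number of points of $S$, and call it the *home* of $a$. For $a,b\in S$, let $B_{ab}=1$ if they are adjacent and their common fiber is not the home of $a$. Otherwise let $B_{ab}=0$. We claim that
$$\|B\|_{\rm op}\le2\sqrt s. \tag{5}$$

Fix $a\in S$, and let $n_i$ be the number of points of $S$ at distance $i$ from $a$. The sum of row $a$ of $BB^\top$ counts the pairs $(b,c)$ with $B_{ab}=B_{cb}=1$. There are at most $n_1$ pairs with $c=a$, and at most $2n_2$ pairs with $c$ at distance $2$ from $a$.

In the remaining pairs, $c$ is adjacent to $a$. Then $a,b,c$ lie on one fiber, which is not the home of $c$. The home of $c$ contains at least as many points of $S$ as this fiber. So for given $c$, the number of choices of $b$ is at most the number of points of $S\setminus\{c\}$ in the home of $c$. Each such point is adjacent to $c$ and at distance $2$ from $a$. It therefore arises from at most two choices of $c$, and this case contributes at most $2n_2$ pairs.

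Every row sum of the nonnegative symmetric matrix $BB^\top$ is thus at most $n_1+4n_2\le4s$. This proves (5).

The submatrix in the statement has zero diagonal, and its off-diagonal entries are $\prod_{j:a_j\ne b_j}E_j(a_j,b_j)$. Split it into three parts.

- Pairs with the same home form a block diagonal matrix. Each block is a principal submatrix of some $E_j$, so the norm is at most $\delta$.
- The other adjacent pairs form a matrix dominated entrywise in modulus by $\mu(B+B^\top)$. Its norm is at most $4\mu\sqrt s$.
- Pairs at distance at least $2$ have entries of modulus at most $\mu^2$. This part has norm at most $\mu^2s$.

Adding the three bounds proves the lemma. ∎

**Theorem III.2.** *Let $\delta=\max_j\delta_s(U_j)$ and $\mu=\max_j\mu(U_j)$. Then, for every $d$,*
$$\delta_s(U_1\otimes\cdots\otimes U_d)\le\delta+4\mu\sqrt s+\mu^2s .$$

*Proof.* Apply Lemma III.1 to $E_j=U_j^\top U_j-I$. ∎

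**Corollary III.3.** *There is an absolute constant $C$ with the following property. Let $0<\theta<1$ and $s\le N$, and let $U$ be a Bernoulli matrix as in Fact 2 with $m\ge C\theta^{-2}s\ln N$. With probability at least $1-1/N$,*
$$\delta_s(U^{\otimes d})\le\theta\quad\text{for all }d\ge1\text{ simultaneously.}$$

*Proof.* By Fact 2, $\delta_s(U)\le\theta/2$ except with probability $1/(2N)$. By Hoeffding's inequality and a union bound, $\mu(U)\le\theta/(10\sqrt s)$ except with probability $N^2e^{-m\theta^2/(200s)}\le1/(2N)$. Now apply Theorem III.2. ∎

Applying the corollary at sparsity $2s$ with $\theta=1/3$, Fact 1 shows that KCS has error $O(\varepsilon)$ with an absolute constant, for every order. If the factors are drawn independently, a union bound gives the same conclusion for a given $d$, with $\ln(Nd)$ in place of $\ln N$.

### B. Noise amplification

When $\mu\sqrt s$ is large, Theorem III.2 gives no lower bound on $\|A\mathcal X\|$. The lift converts Lemma III.1 into such a bound.

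**Theorem III.4.** *Assume that $\delta_s(U_j)\le1/2$ for all $j$, and let $\mu=\max_j\mu(U_j)$. Then every $s$-sparse $\mathcal X$ satisfies*
$$\|\mathcal X\|\le2(1+\mu\sqrt s)\,\|A\mathcal X\| .$$

*Proof.* Let $V_j$ be the set of mode-$j$ indices used by $\mathcal X$, and write $G_j=I+E_j$. Since $\|E_j\|_{\rm op}\le1/2$, the matrix $H_j=I+2E_j$ is positive semidefinite, so the lift is defined.

Take $M_j=I-2E_j$ in (2). The left side becomes $\|\mathcal X\|^2$. For each $R$, the inner sum involves at most $s$ nonzero cells. Lemma III.1, applied to the matrices $-2E_j$ with $j\in R$, and identity (3) give
$$\|\mathcal X\|^2\le(2+8\mu\sqrt s+4\mu^2s)\,\|L\mathcal X\|_{(2)}^2\le4(1+\mu\sqrt s)^2\|A\mathcal X\|^2 .\qquad∎$$

The next theorem covers all remaining values of $\delta<1$. It needs only the lower isometry bound.

**Theorem III.5.** *Let $0<\lambda\le1/2$ and $\kappa=\log_2(1/\lambda)$. If $\lambda_s(U_j)\ge\lambda$ for all $j$, then $\lambda_s(A)\ge s^{-\kappa}$.*

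*Proof.* We show by induction on $d$ that $\|A\mathcal X\|^2\ge n^{-\kappa}\|\mathcal X\|^2$ for all $1\le n\le s$ and all $n$-sparse $\mathcal X$. The case $d=0$ is trivial.

We may assume that $\mathcal X$ has exactly $n$ nonzero entries. Let $\mathcal X_1,\dots,\mathcal X_r$ be its nonzero slices with fixed first index. Let $\mathcal X_i$ have $p_in$ nonzero entries, with $p_1$ the largest. The Gram matrix of the corresponding columns of $U_1$ has the form $\lambda I+(1-\lambda)[\langle v_i,v_k\rangle]$, where the $v_i$ are unit vectors. With $A'=U_2\otimes\cdots\otimes U_d$,
$$\|A\mathcal X\|^2=\lambda\sum_i\|A'\mathcal X_i\|^2+(1-\lambda)\Big\|\sum_iv_i\otimes A'\mathcal X_i\Big\|^2 .$$
Each slice of $\mathcal W=\sum_iv_i\otimes\mathcal X_i$ with fixed first index is $n$-sparse. The induction hypothesis therefore gives
$$n^\kappa\|A\mathcal X\|^2-\|\mathcal X\|^2\ge(1-\lambda)\|\mathcal W\|^2+\sum_iw_i\|\mathcal X_i\|^2,\qquad w_i=\lambda p_i^{-\kappa}-1 . \tag{6}$$

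If $p_1\le1/2$, all $w_i$ are nonnegative. If $p_1=1$, the right side is zero. Otherwise put $p=p_1$, $q=1-p$, $P=p^\kappa$ and $Q=q^\kappa$. Then $Q<\lambda<P$, and $w_i>0$ for $i\ge2$. The triangle and Cauchy–Schwarz inequalities yield
$$\|\mathcal X_1\|^2\le\Big(\frac1{1-\lambda}+\sum_{i\ge2}\frac1{w_i}\Big)\Big((1-\lambda)\|\mathcal W\|^2+\sum_{i\ge2}w_i\|\mathcal X_i\|^2\Big).$$
Since $\kappa\ge1$,
$$\sum_{i\ge2}\frac1{w_i}=\sum_{i\ge2}\frac{p_i^\kappa}{\lambda-p_i^\kappa}\le\frac Q{\lambda-Q}.$$
So the right side of (6) is nonnegative provided that
$$\frac1{1-\lambda}+\frac Q{\lambda-Q}\le-\frac1{w_1}=\frac P{P-\lambda}.$$
Clearing denominators turns this into $\lambda^2(1-P)(1-Q)\ge(1-\lambda)^2PQ$, that is,
$$(p^{-\kappa}-1)(q^{-\kappa}-1)\ge(2^\kappa-1)^2 .$$
With $t=q/p$, the left side equals
$$\kappa^2\int_0^1(1+tz)^{\kappa-1}dz\int_0^1(1+z/t)^{\kappa-1}dz .$$
By Cauchy–Schwarz and $(1+tz)(1+z/t)\ge(1+z)^2$, this is at least $\bigl(\kappa\int_0^1(1+z)^{\kappa-1}dz\bigr)^2=(2^\kappa-1)^2$. ∎

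### C. Reconstruction at the optimal rate

The decoder behind (4) searches over all supports. We now replace it with convex programs. The RIP of $A$ cannot be used for this purpose, since $\delta_s(A)$ may be of order $s$.

**Theorem III.6.** *Assume that $\delta_{3s}(U_j)\le1/20$ for all $j$. Let $\mathcal X$ be $s$-sparse and let $\mathcal Y=A\mathcal X+\mathcal E$, where $\|\mathcal E\|\le\varepsilon$ and $\varepsilon>0$. The procedure below returns $\hat{\mathcal X}$ with*
$$\|\hat{\mathcal X}-\mathcal X\|\le1300\sqrt s\,\varepsilon$$
*for every $d$. It solves $d+1$ second-order cone programs, of size polynomial in the number of measurements $\prod_jm_j$ and in $\max_jN_j$.*

The constants are not optimized. In this subsection, $\delta=1/20$ and $\tau=11\varepsilon/\sqrt s$.

**Stage 1: serial selection.** Put $\mathcal Y_0=\mathcal Y$. For $j=1,\dots,d$, let $Y$ be the mode-$j$ unfolding of $\mathcal Y_{j-1}$ and do the following.

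1. Solve the program in Fact 1 with $U=U_j$. Let $T_j$ index the $s$ rows of the solution with largest norm, or all rows if $N_j<s$. Denote by $\Pi_j$ the orthogonal projection onto the span of the columns currently indexed by $T_j$.
2. While some column $u$ of $U_j$ satisfies $\|u^\top(I-\Pi_j)Y\|>\tau$, add its index to $T_j$.
3. Put $\mathcal Y_j=\mathcal Y_{j-1}\times_jD_j$, where $D_j=(I+\Pi_j)/2$.

**Stage 2: joint refitting.** Let $L$ be the lift for the sets $T_j$. Let $U_{j,T_j}^+$ be the pseudoinverse of the selected columns, and put
$$\mathcal Z=\mathcal Y\times_1U_{1,T_1}^+\cdots\times_dU_{d,T_d}^+ .$$
On $\mathbb R^{T_j\cup\{*\}}$, define the norm
$$\nu(r)=\tfrac12\Big(|r_*|+\min_{p+q=r|_{T_j}}\bigl(\|p\|_1+2\|q\|\bigr)\Big).$$
Define $\|\mathcal F\|_\nu$ by applying $\nu$ to the array of cell norms $\|\mathcal F(c)\|$ along mode $d$, then along mode $d-1$, and so on. This norm is nondecreasing in each cell norm, and $\|\mathcal F\|_\nu\le\|\mathcal F\|_{(1)}$.

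Let $\Psi$ be cellwise soft thresholding, $\Psi(\mathcal F)(c)=(1-\tau/\|\mathcal F(c)\|)_+\,\mathcal F(c)$. Return
$$\hat{\mathcal X}\in\arg\min\Big\{\|L\mathcal X'-\Psi(L\mathcal Z)\|_\nu:\ \operatorname{supp}\mathcal X'\subseteq\textstyle\prod_jT_j\Big\}. \tag{7}$$

For the analysis, put $\Pi=\bigotimes_j\Pi_j$. Let $O_j$ be the set of mode-$j$ indices that are used by $\mathcal X$ but missing from $T_j$. We first show that selection errors do not accumulate over the modes.

**Lemma III.7.** *We have $|T_j|\le2s$ for all $j$, and $\eta:=\|(I-\Pi)A\mathcal X\|\le230\,\varepsilon$.*

*Proof.* Write $\mathcal Y_j=\mathcal S_j+\mathcal E_j$, where the two terms are the images of $A\mathcal X$ and $\mathcal E$ under $D_1,\dots,D_j$. At step $j$ we have $Y=U_jZ+E$, where $Z$ has at most $s$ nonzero rows and $\|E\|\le\varepsilon$.

Here $C_2<4.7$, and keeping the $s$ largest rows at most doubles the error in Fact 1. So after step 1,
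$$\|(I-\Pi_j)Y\|\le(2C_2\sqrt{1+\delta}+1)\varepsilon\le\tau\sqrt s .$$
Each addition in step 2 lowers the square of this quantity by more than $\tau^2$. Hence $|T_j|\le2s$ and $|T_j\cup O_j|\le3s$.

*Energy removed by damping.* Put $\alpha_j=\|\mathcal S_{j-1}\times_j(I-\Pi_j)\|$ and $\beta_j=\|\mathcal E_{j-1}\times_j(I-\Pi_j)\|$. Step 3 lowers the squared norms of the two terms by $\frac34\alpha_j^2$ and $\frac34\beta_j^2$. The operator $\bigotimes_jD_j$ is the identity on the range of $\Pi$, and it has norm at most $1/2$ on the orthogonal complement. Summing over $j$ gives
$$\eta^2\le\sum_j\alpha_j^2,\qquad\sum_j\beta_j^2\le\tfrac43\varepsilon^2 . \tag{8}$$

*Missed rows.* Fix $j$, and write $O=O_j$. The matrix $\Sigma=U_O^\top(I-\Pi_j)U_O$ is a Schur complement in the Gram matrix of $T_j\cup O$. Hence $\|\Sigma-I\|_{\rm op}\le\delta$. We have
$$Z_O=U_O^\top(I-\Pi_j)Y+K,\qquad K=(I-\Sigma)Z_O-U_O^\top(I-\Pi_j)E .$$
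Each row of the first term has norm at most $\tau$, and $\|K\|\le\delta\|Z_O\|+\sqrt{1+\delta}\,\beta_j$.

Call a row $Z_t$ with $t\in O$ *small* if $\|Z_t\|\le2\tau$. Let $\sigma_j^2$ be the sum of the squared norms of the small rows. Every other row of $Z_O$ satisfies $\|Z_t\|\le2\|K_t\|$, so $\|Z_O\|\le\sigma_j+2\|K\|$. It follows that
$$\alpha_j\le\sqrt{1+\delta}\,\|Z_O\|\le3(\sigma_j+\beta_j). \tag{9}$$

*Small rows.* For $b\in\operatorname{supp}\mathcal X$, put $w_j(b)=|x_b|\prod_{i<j}\|D_iu_{i,b_i}\|$. Then
$$Z_t=\sum_{b:\ b_j=t}\pm w_j(b)\,\xi_b .$$
Here $\xi_b$ is a tensor product of normalized columns of $D_iU_i$ for $i<j$ and of columns of $U_i$ for $i>j$.

These factors are well conditioned. Indeed, $\|\Pi_iU_{i,O_i}\|_{\rm op}\le\delta/\sqrt{1-\delta}<0.06$. Up to scaling, the relevant columns of $D_iU_i$ are $u_a$ for $a\in T_i$ and $u_a+\Pi_iu_a$ for $a\in O_i$. After normalization, their smallest singular value is at least $(\sqrt{1-\delta}-0.06)/1.06>1/\sqrt2$. By Theorem III.5 with $\lambda=1/2$, every nonempty subsum of $Z_t$ has norm at least the root mean square of its weights.

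We deduce that every small row satisfies
$$\|Z_t\|\le\sum_{b:\ b_j=t,\ w_j(b)\le4\tau}w_j(b). \tag{10}$$
If no weight exceeds $4\tau$, this is the triangle inequality. Otherwise, the terms of weight above $4\tau$ sum to a vector of norm above $4\tau$. The right side of (10) is then at least $4\tau-\|Z_t\|\ge\|Z_t\|$.

The weight $w_j(b)$ is nonincreasing in $j$. Whenever $b_j\in O_j$, it is multiplied by $\|D_ju_{j,b_j}\|\le2/3$ at the next step. So each $b$ contributes at most $4\tau/(1-2/3)=12\tau$ to the right sides of (10), summed over all modes. Therefore
$$\sum_j\sigma_j^2\le2\tau\cdot12\tau s=24\cdot121\,\varepsilon^2 .$$
By (8) and (9), $\eta^2\le18(24\cdot121+4/3)\varepsilon^2<(230\varepsilon)^2$. ∎

Next we show that the norm in (7) controls the error, with no sparsity assumption.

**Lemma III.8.** *Every $\mathcal W$ supported on $\prod_jT_j$ satisfies $\|\mathcal W\|\le\|L\mathcal W\|_\nu$.*

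*Proof.* We allow the entries of $\mathcal W$ to lie in any Euclidean space, and use induction on $d$. The case $d=0$ is trivial.

Let $\mathcal W_a$, $a\in T_1$, be the slices with fixed first index. Put $\mathcal W_*=\sum_ah_{1,a}\otimes\mathcal W_a$, regarded as a tensor of order $d-1$ with vector entries. The part of $L\mathcal W$ with first label $a\in T_1\cup\{*\}$ is the lift of $\mathcal W_a$. By induction and monotonicity, it suffices to prove $\nu(r)\ge\|\mathcal W\|$, where $r_a=\|\mathcal W_a\|$.

Normalize so that $\|\mathcal W\|=1$. Let $r_0$ be the largest $r_a$ with $a\in T_1$, and put $\rho=(1-r_0^2)^{1/2}$. The matrix $H_1-I$ has zero diagonal and operator norm at most $2\delta$. Thus
$$r_*^2\ge1-2\delta(2r_0\rho+\rho^2)\ge1-0.3\rho ,$$
and so $r_*\ge1-0.3\rho$.

The minimum in the definition of $\nu$ is at least $\langle v,r|_{T_1}\rangle$ whenever $\|v\|_\infty\le1$ and $\|v\|\le2$. If $r_0\le1/\sqrt2$, take $v=\sqrt2\,r|_{T_1}$, which gives $\sqrt2$. Otherwise, take $v_a=1$ at the largest coordinate and $v_a=r_a/\rho$ elsewhere (or $0$ if $\rho=0$). This gives
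$$r_0+\rho=1+\rho-\frac{\rho^2}{1+r_0}\ge1+\frac\rho2 .$$
In both cases the minimum is at least $1+0.4\rho$. Hence $\nu(r)\ge1$. ∎

It remains to control the missed entries. Let $\mathcal X_{\rm in}$ be the restriction of $\mathcal X$ to $\prod_jT_j$. Let $\mathcal X^\sharp$ be the tensor supported on that set with $A\mathcal X^\sharp=\Pi A\mathcal X$.

**Lemma III.9.** *We have $\|\mathcal X-\mathcal X_{\rm in}\|\le\sqrt{2s}\,\eta$ and $\|L(\mathcal X^\sharp-\mathcal X_{\rm in})\|_\nu\le2\sqrt s\,\eta$.*

*Proof.* Let $\tilde L$ be the lift for the sets $T_j\cup O_j$, with matrices $\tilde H_j$ and spaces $\tilde{\mathbb H}_j$. We may choose it to use the same vectors $h_{j,a}$ for $a\in T_j$, so that $\mathbb H_j\subseteq\tilde{\mathbb H}_j$.

Call a cell $c$ *outer* if $c_j\in O_j$ for some $j$. Let $\mathcal F$ be the restriction of $\tilde L\mathcal X$ to the outer cells. Since $\tilde L\mathcal X^\sharp$ vanishes on these cells, (3) gives the first inequality below. The second follows by Cauchy–Schwarz, because $\mathcal F$ has at most $2^ds$ nonzero cells:
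$$\|\mathcal F\|_{(2)}\le\|\tilde L(\mathcal X-\mathcal X^\sharp)\|_{(2)}=\eta,\qquad\|\mathcal F\|_{(1)}\le\sqrt s\,\eta . \tag{11}$$

Let $J_j$ be the coordinate projection onto $T_j$. Apply (2) to $\tilde L$, once with $M_j=2I-\tilde H_j$ and once with $M_j=2J_j-\tilde H_j$. The left sides are $\|\mathcal X\|^2$ and $\|\mathcal X_{\rm in}\|^2$. Both choices have entries of modulus at most $1$, and they differ only at the positions $(t,t)$ with $t\in O_j$. After subtraction, only pairs of outer cells remain. Hence
$$\|\mathcal X-\mathcal X_{\rm in}\|^2\le2\cdot2^{-d}\sum_R\Big(\sum_{c\text{ of type }R}\|\mathcal F(c)\|\Big)^2\le2s\eta^2 .$$

For the second assertion, fix a mode $j$ and an index $t\in O_j$. Put $g_t=U_{j,T_j}^+u_t$, and let $k_t$ be the orthogonal projection of $h_t$ onto $\mathbb H_j$. The RIP gives
$$\|g_t\|\le\frac\delta{1-\delta}\le2\delta,\qquad\Big\|\sum_ag_t(a)h_a\Big\|\le\frac{\delta\sqrt{1+2\delta}}{1-\delta}\le2\delta,\qquad\|k_t\|\le\frac{2\delta}{\sqrt{1-2\delta}}\le3\delta . \tag{12}$$

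For $\omega\in\{0,1\}$, define a linear map $\Gamma_j^\omega$ from the target of $\tilde L_j$ to the target of $L_j$ as follows. It fixes $e_a$ for $a\in T_j$, it projects $\tilde{\mathbb H}_j$ orthogonally onto $\mathbb H_j$, and
$$\Gamma_j^\omega e_t=\omega L_jg_t-(0\oplus k_t)\qquad(t\in O_j).$$
Then $\Gamma_j^\omega\tilde L_je_a=L_je_a$ and $\Gamma_j^\omega\tilde L_je_t=\omega L_jg_t$. With $\Gamma^\omega=\bigotimes_j\Gamma_j^\omega$, this means
$$\Gamma^1\tilde L\mathcal X=L\mathcal X^\sharp,\qquad\Gamma^0\tilde L\mathcal X=L\mathcal X_{\rm in}.$$
The two maps agree on all cells that are not outer. Therefore $L(\mathcal X^\sharp-\mathcal X_{\rm in})=(\Gamma^1-\Gamma^0)\mathcal F$.

Consider the image under $\Gamma^\omega$ of a single cell component $\mathcal F(c)$. Its array of cell norms is at most $\|\mathcal F(c)\|\,r^{(1)}\otimes\cdots\otimes r^{(d)}$, where the vectors $r^{(j)}$ are as follows.

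- If $c_j\notin O_j$, then $r^{(j)}$ is the indicator of $c_j$, and $\nu(r^{(j)})=1/2$.
- If $c_j\in O_j$, then $r^{(j)}$ lists the norms of the labelled components of $\Gamma_j^\omega e_{c_j}$. By (12), $\nu(r^{(j)})\le\frac12(5\delta+4\delta)\le1/2$.

The iterated norm of a product array is the product of the norms. So the image has $\nu$-norm at most $2^{-d}\|\mathcal F(c)\|$. Summing over cells gives $\|\Gamma^\omega\mathcal F\|_\nu\le\|\mathcal F\|_{(1)}$, and (11) finishes the proof. ∎

*Proof of Theorem III.6.* We have $\mathcal Z=\mathcal X^\sharp+\mathcal V$, where $A\mathcal V=\Pi\mathcal E$. By (3), $\|L\mathcal V\|_{(2)}\le\varepsilon$. Put
$$\mathcal G=\Psi(L\mathcal X_{\rm in}+L\mathcal V)-L\mathcal X_{\rm in}.$$
Fix a cell $c$, and let $r=\|L\mathcal V(c)\|$. If $L\mathcal X_{\rm in}(c)=0$, then $\|\mathcal G(c)\|=(r-\tau)_+\le r^2/(4\tau)$. Otherwise $\|\mathcal G(c)\|\le\tau+r\le2\tau+r^2/(4\tau)$. The second case occurs for at most $2^ds$ cells, so
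$$\|\mathcal G\|_{(1)}\le2s\tau+\frac{\varepsilon^2}{4\tau}\le23\sqrt s\,\varepsilon .$$

Soft thresholding is $1$-Lipschitz on each cell. By Lemma III.9,
$$\|\Psi(L\mathcal Z)-L\mathcal X_{\rm in}\|_\nu\le\|L(\mathcal X^\sharp-\mathcal X_{\rm in})\|_\nu+\|\mathcal G\|_{(1)}\le\sqrt s\,(2\eta+23\varepsilon).$$
Since $\mathcal X_{\rm in}$ is feasible in (7), Lemma III.8 shows that $\|\hat{\mathcal X}-\mathcal X_{\rm in}\|$ is at most twice this quantity. Lemmas III.7 and III.9 now give
$$\|\hat{\mathcal X}-\mathcal X\|\le\sqrt s\,\bigl((4+\sqrt2)\eta+46\varepsilon\bigr)\le1300\sqrt s\,\varepsilon .$$

Finally, the $j$th program of Stage 1 has $N_j\prod_{i\ne j}m_i$ unknowns. The RIP gives $|T_j|\le m_j$ and $m_j\ge2$, so the lifted space has dimension $\prod_j2|T_j|\le(\prod_jm_j)^2$. Because $\nu$ is monotone, introducing an epigraph variable for each cell norm and each application of $\nu$ turns (7) into a second-order cone program of polynomial size. ∎

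## IV. Extremal examples

We now show that the bounds of Section III have the correct order.

### A. Tensors supported on a star

**Theorem IV.1.** *Let $U$ be any matrix with unit columns and coherence $\mu$, and let $d\ge s-1$. Then*
$$\delta_s(U^{\otimes d})\ge\max\{\delta_s(U),\ \mu\sqrt{s-1},\ \mu^2(s-2)\},\qquad\lambda_s(U^{\otimes d})\le\frac1{1+\mu^2(s-1)} .$$

*Proof.* Tensors supported on a single fiber give the term $\delta_s(U)$.

After a change of sign, $U$ has two columns $u,v$ with $\langle u,v\rangle=\mu$. Put $k=s-1$ and $f_0=u^{\otimes d}$. For $i\in[k]$, obtain $f_i$ from $f_0$ by replacing its $i$th factor with $v$. Then $\langle f_0,f_i\rangle=\mu$, and $\langle f_i,f_l\rangle=\mu^2$ for distinct $i,l\ge1$.

In the Gram matrix minus the identity, the row indexed by $0$ has norm $\mu\sqrt k$. The block indexed by $[k]$ has operator norm $\mu^2(k-1)$. This proves the first inequality.

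For the second, take $t=\mu/(1+k\mu^2)$. Then
$$\Big\|f_0-t\sum_{i=1}^kf_i\Big\|^2=(1-kt\mu)^2+kt^2(1-\mu^2)\le\frac1{1+k\mu^2},$$
while the coefficient tensor has norm at least $1$. ∎

For $s\ge3$ and $d\ge s-1$, the upper bound of Theorem III.2 is therefore at most $9\,\delta_s(U^{\otimes d})$, for every $U$. Likewise, if $\delta_{2s}(U)\le1/2$ and $d\ge2s-1$, then (4) and Theorem III.4 give
$$\sqrt{1+\mu^2(2s-1)}\ \le\ \mathrm{Amp}_s(U^{\otimes d})\ \le\ 4\bigl(1+\mu\sqrt{2s}\bigr). \tag{13}$$

Such large orders are not needed to see the effect. The $r$th tensor power of the star example has order $kr$ and sparsity $s=(k+1)^r$. It satisfies $\|\mathcal X\|\ge\mu^r\sqrt s\,\|A\mathcal X\|$. For fixed $\mu>0$, every exponent below $1/2$ is thus reached with $d=O(\log s)$.

### B. Worst-case factors

Fix $0<\delta<1$. Let $U$ be block diagonal with two blocks. The first consists of two unit columns with inner product $\delta$. The second is any matrix with unit columns and $\delta_{3s}\le\delta$, so $U$ can be highly compressive. Then $\delta_{3s}(U)=\mu(U)=\delta$.

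For $\delta=1/20$, inequality (13) shows that the rate $\sqrt s$ in Theorem III.6 cannot be improved by any decoder.

For $d\ge k$, the tensor $\mathcal X=(e_1-e_2)^{\otimes k}\otimes e_1^{\otimes(d-k)}$ is $2^k$-sparse and satisfies
$$\|A\mathcal X\|^2=(1-\delta)^k\|\mathcal X\|^2 .$$
So Theorem III.5 holds with equality when $\lambda=1-\delta\le1/2$ and $s=2^k$.

Together with (4), Theorem III.5 and these examples determine the worst case for every fixed $\delta\in(0,1)$:
$$\sup_d\ \sup_{\delta_{2s}(U_j)\le\delta}\mathrm{Amp}_s(U_1\otimes\cdots\otimes U_d)=\Theta_\delta\Big(s^{\frac12\max\{1,\ \log_2\frac1{1-\delta}\}}\Big).$$

## V. Conclusion

With normalized columns, the noise sensitivity of modewise compressive sensing is bounded independently of the order of the tensor. For high Kronecker powers of a matrix with $\delta_{2s}\le1/2$, it is of order $1+\mu\sqrt s$. Incoherent factors, including Bernoulli matrices with $O(s\log N)$ rows, give products that satisfy the RIP at every order. For arbitrary factors with small restricted isometry constants, serial selection followed by joint refitting attains the optimal worst-case rate $\sqrt s$.

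These results concern the measurement scheme of [4], with KCS or the decoder of Section III-C. We make no claim about the original serial and parallel GTCS decoders. It remains open whether an efficient decoder attains the rate $1+\mu\sqrt s$ throughout the intermediate range $s^{-1/2}\ll\mu\ll1$.
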